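\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\be}{\boldsymbol{e}}

\title{A Sharp Sample Complexity Bound for the Real-Valued Combinatorial Pure Exploration of Multi-Armed Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
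We consider real-valued combinatorial pure exploration (R-CPE-MAB) with $d$ arms, $K$ actions, and error probability $\delta$. Let $2\rho^*\log(1/\delta)$ be the instance-dependent asymptotic lower bound for Gaussian rewards. We give an algorithm, named combinatorial log-variance exploration (CombLogE), whose expected sample complexity on every sub-Gaussian instance and for every $\delta$ is at most
\[
2\rho^*\log\tfrac1\delta+C(\rho^*+d)\Big(\sqrt{\log K\,\log\tfrac1\delta}+\log K+\log\log\big(e+\tfrac{\rho^*}{d}\big)\Big),
\]
where $C$ is a universal constant. The bound contains neither the problem-dependent factor of the CombGapE algorithm nor the factor $\log(1/\Delta_{\min})$ of elimination algorithms, and its leading constant is exact. We prove a lower bound showing that the square-root term cannot be improved in general. The upper bound extends to transductive linear bandits.
\end{abstract}

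\section{Introduction}\label{sec:intro}
Many planning problems, including the knapsack and optimal transport problems, ask for the maximizer of $\bmu^\top\bpi$ over a set of actions $\mathcal A\subset\mathbb R^d$. When $\bmu$ is unknown and its coordinates can be measured one at a time with noise, we obtain the real-valued combinatorial pure exploration problem of the multi-armed bandit (R-CPE-MAB). The player must name the best of $K=|\mathcal A|$ actions with probability at least $1-\delta$, using few measurements. The case $\mathcal A\subset\{0,1\}^d$ goes back to \citet{SChen2014}.

\citet{NS2023} proposed the CombGapE algorithm for this problem. Their main theorem bounds its sample complexity within a problem-dependent factor of a lower bound. That factor can be exponentially large in $d$ even when $K=d$. The correct measure of difficulty is a quantity $\rho^*$, defined in \eqref{eq:rho}. A player who is told the best sampling proportions needs only $O(\rho^*\log(K/\delta)+d)$ samples. These proportions depend on $\bmu$, and elimination algorithms learn them at the price of a factor $\log(1/\Delta_{\min})$, where $\Delta_{\min}$ is the smallest gap. We show that this price need not be paid.

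Section~\ref{sec:problem} fixes the model. Section~\ref{sec:strategy} describes a way to allocate pulls that uses no estimate of the gaps. Section~\ref{sec:alg} states the algorithm and the upper and lower bounds, and Section~\ref{sec:example} evaluates the bounds on an example. All proofs are in the appendices.

\medskip\noindent\textbf{Related Works and the Position of this Paper}

Table~\ref{tab:bounds} lists the closest guarantees.

\begin{table}[t]
\caption{Sample complexity bounds when $\rho^*\ge d$. Here $L=\log(1/\delta)$, $J$ is the number of gap scales ($\log(1/\Delta_{\min})$ after normalization), $J'\le J$ is a refined count of scales, and $\gamma^*=O(\rho^*\log K)$ is a squared Gaussian width. The first row is explained in Section~\ref{sec:compare}. The first three rows hold with probability $1-\delta$, and the last two in expectation.}
\label{tab:bounds}
\centering\small\medskip
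\begin{tabular}{lll}
\toprule
 & Actions & Sample complexity\\
\midrule
CombGapE & real & $8R^2\sum_s V_s\Delta_{(s)}^{-2}\log(2K^2C_0^2/\delta)+Ad$\\
RAGE & real & $O\big(J\rho^*(L+\log(KJ))\big)$\\
Peace & real & $O\big(J'(\rho^*L+\gamma^*+\rho^*\log J)\big)$\\
\citet{LChen2017} & binary & $O\big(\rho^*L+J\rho^*\log(KJ)\big)$\\
CombLogE (this paper) & real & $2\rho^*L+O\big(\rho^*(\sqrt{L\log K}+\log K+\log\log(e+\rho^*/d))\big)$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Combinatorial Pure Exploration.} For binary actions, \citet{LChen2017} introduced $\rho^*$ and proved the upper bound in the table. They also showed that $\Omega(\rho^*\log(K/\delta))$ samples are needed in the worst case, so their two bounds differ by the factor $J$ in front of $\log K$. For ordinary best-arm identification, the complexity is now known up to a universal constant \citep{Aronow2026}. That result is specific to $\mathcal A=\{\be_1,\dots,\be_d\}$.

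\textbf{Transductive Linear Bandits.} The R-CPE-MAB is the transductive linear bandit whose measurement vectors are the standard basis. Hence the RAGE algorithm \citep{Fiez2019} and the Peace algorithm \citep{Katz2020} apply to it. Both spend one phase on each gap scale.

\textbf{Asymptotically Optimal Algorithms.} Track-and-Stop \citep{GK2016} and game-based algorithms \citep{Degenne2019,Degenne2020} attain the exact leading constant as $\delta\to0$. Bounds for fixed $\delta$ are given in the last two papers and by \citet{Poiani2025}, but their remainders involve further parameters of the instance. We know of no analysis of these methods that gives a remainder of the size obtained here.

\medskip\noindent\textbf{Contribution of this Paper}

Our main result is Theorem~\ref{thm:main}. To our knowledge, it is the first bound for general action sets that is of order $(\rho^*+d)\log(K/\delta)$ up to an additive iterated-logarithm term, even for binary actions. The same bound has the exact leading constant, and Theorem~\ref{thm:lower} shows that its second-order term is tight. The main new step is Proposition~\ref{prop:depth}.

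Several ingredients are borrowed. Finding a candidate and then verifying it is the scheme of \citet{Karnin2016} and \citet{LChen2017}. Exponential weights were used for pure exploration by \citet{Degenne2019} and \citet{Zaki2020}, and for noisy search by \citet{Nowak2011}. A potential summed over pairs of hypotheses appears in \citet{Golovin2010}. Weighted logarithmic design criteria go back to \citet{Lauter1974}, and Proposition~\ref{prop:fair} is the familiar optimality condition of log-optimal portfolios \citep{BellCover1988}. Our measure of centrality is the lens depth of \citet{Liu2011}.

\section{Problem Formulation}\label{sec:problem}
There are $d$ arms. A pull of arm $s\in[d]$ returns an independent draw $X$ from a distribution with unknown mean $\mu_s$ that satisfies $\E e^{t(X-\mu_s)}\le e^{R^2t^2/2}$ for all $t\in\mathbb R$. The player knows $R>0$ and a set $\mathcal A=\{\bpi^1,\dots,\bpi^K\}\subset\mathbb R^d$ of $K\ge2$ distinct actions. We assume that $\bmu^\top\bpi^i$ has a unique maximizer $i=a^*$. No bound on $\bmu$ or on the actions is required. We write
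\[
\bpi^*=\bpi^{a^*},\qquad \Delta_{ij}=\bmu^\top(\bpi^i-\bpi^j),\qquad \Delta_i=\Delta_{a^*i},\qquad \Delta_{\min}=\min_{i\ne a^*}\Delta_i .
\]
An algorithm pulls arms adaptively and outputs an action $\bpi_{\rm out}$ after $\tau$ pulls. It is \emph{$\delta$-correct} if, on every instance, it stops almost surely and $\Pr[\bpi_{\rm out}=\bpi^*]\ge1-\delta$. Throughout, $\delta\in(0,1)$, $L=\log(1/\delta)$, and $x_+=\max(x,0)$.

Let $\Pi_d$ be the set of probability vectors on $[d]$. For $\blam\in\Pi_d$, define
\[
D_{ij}(\blam)=R\Big(\sum_{s=1}^d\frac{(\pi^i_s-\pi^j_s)^2}{\lambda_s}\Big)^{1/2},
\]
with $0/0=0$ and $c/0=\infty$ for $c>0$. This distance satisfies the triangle inequality. For $i\ne j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:info}
I_{ij}(\blam):=D_{ij}(\blam)^{-2}=R^{-2}\min\Big\{\sum_s\lambda_su_s^2\ :\ \bu^\top(\bpi^i-\bpi^j)=1\Big\}.
\end{equation}
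As a minimum of linear functions, $I_{ij}$ is concave and upper semicontinuous. The difficulty of the instance is
\begin{equation}\label{eq:rho}
\rho^*=\min_{\blam\in\Pi_d}\max_{i\ne a^*}\frac{D_{a^*i}(\blam)^2}{\Delta_i^2},
\end{equation}
and $\blam^*$ denotes a minimizer. For Gaussian rewards with variance $R^2$, every family of $\delta$-correct algorithms satisfies
\begin{equation}\label{eq:known}
\liminf_{\delta\to0}\E[\tau]/L\ge2\rho^*
\end{equation}
(\citealp{GK2016}; \citealp[Theorem~1]{Degenne2020}).

\section{The Arm Allocation Strategy}\label{sec:strategy}
In this section, we first describe where existing strategies lose their extra factors. We then introduce our strategy and its two key properties.

\subsection{Limitation of Existing Strategies}
CombGapE pulls the arm that most reduces the variance of one estimated gap. Its analysis charges each arm for the worst pair of actions that could cause it to be pulled, and this produces the problem-dependent factor.

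Elimination algorithms optimize the allocation jointly over the surviving actions. They replace the unknown gaps in \eqref{eq:rho} by a common guess, which is halved after each phase. A phase may cost about $\rho^*\log(K/\delta)$ pulls and remove only one action. We therefore measure progress differently. We keep a weight for each action, and we make every batch of $O(\rho^*+d)$ pulls remove a constant fraction of the total weight of the pairs of actions, whatever the scales of their gaps.

\subsection{The Log-Variance Allocation}
We sample in batches. For $\blam\in\Pi_d$ and a real number $B>0$, the operation $\textsc{Batch}(\blam,B)$ pulls each arm $s$ exactly $\lceil B\lambda_s\rceil$ times, which takes at most $B+d$ pulls. Let $\hat\bmu$ be the sample means of this batch alone, with $\hat\mu_s=0$ if $\lambda_s=0$. For $i\neq j$ with $D_{ij}(\blam)<\infty$, set
\[
Z_{ij}=\frac{\sqrt B\,\hat\bmu^\top(\bpi^i-\bpi^j)}{D_{ij}(\blam)},\qquad \zeta_{ij}=\frac{\sqrt B\,\Delta_{ij}}{D_{ij}(\blam)},
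\]
and set $Z_{ii}=0$. The numbers of pulls are fixed before the batch starts. Therefore,
\begin{equation}\label{eq:subg}
\E\big[e^{t(Z_{ij}-\zeta_{ij})}\mid\text{earlier batches}\big]\le e^{t^2/2}\qquad(t\in\mathbb R).
\end{equation}

Given weights $\omega_{ij}\ge0$ on ordered pairs $i\ne j$, the \emph{log-variance allocation} is a solution of the concave program
\begin{equation}\label{eq:design}
\blam(\omega)\in\argmax_{\blam\in\Pi_d}\sum_{i\ne j}\omega_{ij}\log I_{ij}(\blam).
\end{equation}
Pairs of weight zero are omitted from such sums. Dividing $D_{ij}$ by a gap only adds a constant to the objective, so the gaps are not needed to solve \eqref{eq:design}. Nevertheless, the solution competes on average with every allocation, including $\blam^*$.

\begin{proposition}\label{prop:fair}
Let $\blam=\blam(\omega)$. Then $I_{ij}(\blam)>0$ whenever $\omega_{ij}>0$, and for every $\blam'\in\Pi_d$,
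\[
\sum_{i\ne j}\omega_{ij}\frac{I_{ij}(\blam')}{I_{ij}(\blam)}\le\sum_{i\ne j}\omega_{ij}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:fair}. The definition of $\rho^*$ concerns only the pairs that contain $a^*$, and these may have negligible weight. The next proposition overcomes this difficulty.

\begin{proposition}\label{prop:depth}
Let $p$ be a probability vector on $[K]$ with $0<p_k\le1/2$ for all $k$. Let $\omega_{ij}=p_ip_j$ and $D_{ij}=D_{ij}(\blam(\omega))$. Define the \emph{depth} of action $k$ by
\begin{equation}\label{eq:depth}
h_k=\sum_{i\ne j}p_ip_j\,\ind\big[\max(D_{ki},D_{kj})\le D_{ij}\big].
\end{equation}
Then $\sum_kp_kh_k\ge1/3$. Moreover, for every $t>0$,
\begin{equation}\label{eq:deep}
h_{a^*}\le4t^2\rho^*+2\sum_{i\ne a^*}p_i\,\ind[\Delta_i\ge tD_{a^*i}].
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:depth}. By \eqref{eq:deep}, if the best action is deep, then it clearly beats a constant fraction of its opponents in a batch of size $O(\rho^*)$. We may thus penalize an action for clearly losing, and also for being deep without clearly winning. If a batch has many clear outcomes, the first penalty is large on average. If it has few, the second one is.

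\section{CombLogE Algorithm and Theoretical Analysis}\label{sec:alg}
In this section, we build the algorithm from two subroutines, state its guarantees, and compare them with earlier ones.

\subsection{CombLogE Algorithm}
Algorithm~\ref{alg:find} implements the two penalties and returns a candidate. Algorithm~\ref{alg:score} accumulates evidence for a candidate $k$, and gives more weight to the opponents against which the evidence is weak.

\begin{algorithm}[ht]
\caption{$\textsc{Find}(B,M)$}\label{alg:find}
\begin{algorithmic}[1]
\STATE $W_k\leftarrow1$ for all $k\in[K]$
\FOR{$m=1,\dots,M$}
\STATE $\Psi\leftarrow\sum_{i\ne j}W_iW_j$, and $p_k\leftarrow W_k\sum_{j\ne k}W_j/\Psi$ for all $k$
\STATE With $\omega_{ij}=p_ip_j$, compute $\blam(\omega)$ and the depths $h_k$ in \eqref{eq:depth}
\STATE Run $\textsc{Batch}(\blam(\omega),B)$
\STATE $u_k\leftarrow\sum_ip_i\ind[Z_{ki}\ge4]$ and $v_k\leftarrow\sum_ip_i\ind[Z_{ik}\ge4]$ for all $k$
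\STATE $c_k\leftarrow(h_k/2-u_k)_++v_k$ and $W_k\leftarrow W_ke^{-c_k}$ for all $k$
\ENDFOR
\STATE \textbf{return} an index $k$ that maximizes $W_k$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\textsc{Score}(k,B,\eta)$}\label{alg:score}
\begin{algorithmic}[1]
\STATE $S_i(0)\leftarrow0$ for all $i\ne k$
\FOR{$m=1,2,\dots$}
\STATE $q_i\leftarrow e^{-\eta S_i(m-1)}/\sum_{j\ne k}e^{-\eta S_j(m-1)}$ for all $i\ne k$
\STATE With $\omega_{ki}=q_i$ and all other weights zero, run $\textsc{Batch}(\blam(\omega),B)$
\STATE $S_i(m)\leftarrow S_i(m-1)+Z_{ki}$ for all $i\ne k$
\STATE \textbf{report} $S(m)=\min_{i\ne k}S_i(m)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

CombLogE (Algorithm~\ref{alg:main}) tries geometrically increasing guesses of $\rho^*$. Each phase finds a candidate, screens it cheaply, and only then starts the expensive test at level $\delta$. The algorithm has a parameter $\Lambda\ge\log(64K)$, from which we define
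\begin{equation}\label{eq:param}
\begin{gathered}
w=\sqrt{1+L/\Lambda},\qquad \ell=w\Lambda,\qquad M=\lceil48(\Lambda+\log w)\rceil,\\
B_r=4^rd/w,\qquad \ell_r=\ell+\log r,\qquad N_r=\lceil25\ell_r\rceil,\qquad L_r=L+\log(2r^2N_r).
\end{gathered}
\end{equation}

\begin{algorithm}[ht]
\caption{CombLogE Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\mathcal A$, $R$, $\delta$, and $\Lambda$
\FOR{$r=1,2,\dots$}
\STATE \texttt{// Search}
\STATE $k\leftarrow\textsc{Find}(2^{10}B_r,M)$
\STATE \texttt{// Screening}
\STATE Run $\textsc{Score}(k,B_r,1/2)$ for $M$ batches
\IF{$S(M)\ge2M$}
\STATE \texttt{// Certification}
\STATE Run a new copy of $\textsc{Score}(k,wB_r,1/(4\sqrt w))$ for at most $N_r$ batches, and \textbf{return} $\bpi^k$ as soon as $S(m)\ge\sqrt{2mL_r}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Apart from reading the rewards, a batch requires one solution of \eqref{eq:design} and $O(K^3+K^2d)$ further operations. We treat the concave program as solved exactly. The guarantees below hold for every $K$, but the computation is intended for $K$ polynomial in $d$, as in \citet{NS2023}.

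\subsection{Accuracy and Sample Complexity}
We begin with correctness, which is proved in Appendix~\ref{app:acc}.

\begin{theorem}\label{thm:acc}
For every $\Lambda\ge\log(64K)$, Algorithm~\ref{alg:main} is $\delta$-correct.
\end{theorem}

Our main theorem is the following. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following statements hold for every instance of Section~\ref{sec:problem} and every $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] With $\Lambda=\log(64K)$, Algorithm~\ref{alg:main} satisfies
\[
\E[\tau]\le2\rho^*\log\frac1\delta+C(\rho^*+d)\left(\sqrt{\log K\,\log\frac1\delta}+\log K+\log\log\Big(e+\frac{\rho^*}d\Big)\right).
\]
\item[(b)] With $\Lambda=\log(64K/\delta)$, with probability at least $1-\delta$, Algorithm~\ref{alg:main} outputs $\bpi^*$ and
\[
\tau\le C(\rho^*+d)\left(\log\frac K\delta+\log\log\Big(e+\frac{\rho^*}d\Big)\right).
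\]
\end{enumerate}
\end{theorem}

The summand $d$ comes from rounding the batches. Appendix~\ref{app:trans} extends both theorems to transductive linear bandits with any finite measurement set $\mathcal X$ that spans $\mathbb R^d$. There, $d$ is replaced by $\min\{|\mathcal X|,\,d(d+1)/2+1\}$.

The leading term in (a) is exact by \eqref{eq:known}. The next theorem shows that the square-root term is also necessary, even for an algorithm that is tuned to one instance.

\begin{theorem}\label{thm:lower}
For every even $d\ge4$ and every $\rho\ge d$, there is an instance with unit-variance Gaussian rewards, $K=2^{d/2}+d+1$ actions, and $\rho^*=\rho$ with the following property. If $\log(1/\delta)\ge2^{12}d$, then every algorithm that is $\delta$-correct for unit-variance Gaussian rewards satisfies, on this instance,
\[
\E[\tau]\ge2\rho^*\log\frac1\delta+\frac{\rho^*}{16}\sqrt{\log K\,\log\frac1\delta}.
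\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Adding arms that no action uses changes neither $\rho^*$ nor the conclusion. Hence the lower bound also applies when $K$ is at most the number of arms.

The other two terms are known to be necessary. The term $\rho^*\log K$ is forced by the construction of \citet{LChen2017}, a version of which we recall at the end of Appendix~\ref{app:lower}. For two Gaussian arms with gap $\Delta$ and $\delta<1/2$, every $\delta$-correct algorithm has $\limsup_{\Delta\to0}\E[\tau]/(\Delta^{-2}\log\log\Delta^{-2})>0$ \citep{Farrell1964,Jamieson2014}. Thus, in the range $\rho^*\ge d$, none of the four terms in (a) can be dropped. We do not claim that the last three are needed on every instance.

\subsection{Comparison with Existing Bounds}\label{sec:compare}
Ignore the arms on which all actions agree, and define
\[
\Delta_{(s)}=\min_{i:\,\pi^i_s\ne\pi^*_s}\frac{\Delta_i}{|\pi^*_s-\pi^i_s|},\qquad
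V_s=\max_{i:\,\pi^i_s\ne\pi^*_s}\ \max_{j\in[K]}\frac{|\pi^i_s-\pi^j_s|\,\|\bpi^i-\bpi^j\|_1}{|\pi^*_s-\pi^i_s|^2}.
\]
These are the quantities of \citet{NS2023}, where we read $\Delta_{(s)}$ as a minimum, as their proofs do. Their bound is the first row of Table~\ref{tab:bounds}, in which $A$ and $C_0$ depend on the instance.

\begin{proposition}\label{prop:compare}
On every instance, $R^2\sum_s\Delta_{(s)}^{-2}\le\rho^*\le R^2\sum_sV_s\Delta_{(s)}^{-2}$.
\end{proposition}

The proof is in Appendix~\ref{app:compare}. For binary actions, the first inequality is due to \citet{LChen2017}. It shows that $\rho^*\ge d$ whenever $\Delta_{(s)}\le R$ for all $s$. The second inequality shows that the leading coefficient in Theorem~\ref{thm:main}(a) is always at most a quarter of that of CombGapE.

When $\rho^*\ge d$, Theorem~\ref{thm:main} removes the factor $J$ from the bounds of \citet{Fiez2019} and \citet{LChen2017}. It thereby closes the gap between the upper and worst-case lower bounds of the latter paper, apart from the unavoidable iterated logarithm. It also removes the factor $J'$ from the confidence term of Peace.

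There are three cases in which an earlier bound can be smaller. First, we use $\rho^*\log K$ where Peace uses $\gamma^*$, so Peace is better if $J'(\gamma^*+\rho^*\log(J/\delta))$ is much smaller than $\rho^*\log K$. Alternating the pulls of the two algorithms, each at level $\delta/2$, attains the smaller bound up to a constant. Second, our rounding cost can dominate if $\rho^*$ is much smaller than $d$. Third, for ordinary best-arm identification, the $\delta$-independent term of \citet{Aronow2026} is sharper than ours.

\section{Example}\label{sec:example}
We report no experiments, and our constants are not tuned for practice. Instead, we evaluate the bounds on an instance with $K=d\ge3$ and $R=1$. Let
\[
\bpi^s=-2^{-s}(\be_d+\be_s/d)\quad(s<d),\qquad\bpi^d=\boldsymbol0,\qquad\bmu=d^{-1/2}\be_d .
\]
The best action is $\boldsymbol 0$, the gaps are $\Delta_s=2^{-s}d^{-1/2}$, and
\[
D_{ds}(\blam)^2/\Delta_s^2=d\big(1/\lambda_d+1/(d^2\lambda_s)\big).
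\]
This is always at least $d$. It is at most $3d$ if $\lambda_d=1/2$ and the other arms share the rest equally. Hence $d\le\rho^*\le3d$, and Theorem~\ref{thm:main} gives $O(d\log(d/\delta))$.

There are $d-1$ gap scales, so the bounds for RAGE and Peace are of order $d^2\log(d/\delta)$. Taking $i=d-1$ and $j=1$ gives $V_d\ge(2^{d-2}-1)^2$, so the bound for CombGapE is exponential in $d$.

\section{Conclusion}
We showed that the log-variance allocation leads to an R-CPE-MAB algorithm with the exact leading constant, a second-order term that is tight in the worst case, and no factor that counts gap scales. We leave open whether $\rho^*\log K$ can be replaced by $\gamma^*$, and whether a similar bound is attainable when $\mathcal A$ is accessible only through an optimization oracle.

\appendix
\section{Proof of Proposition~\ref{prop:fair}}\label{app:fair}
The objective in \eqref{eq:design} is upper semicontinuous, bounded above, and finite at the uniform allocation. Hence it has a maximizer $\blam$, and $I_{ij}(\blam)>0$ whenever $\omega_{ij}>0$. Put $x_{ij}=I_{ij}(\blam')/I_{ij}(\blam)$. For $t\in(0,1)$, the optimality of $\blam$ and the concavity of $I_{ij}$ give
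\[
0\ge\sum_{i\neq j}\omega_{ij}\log\frac{I_{ij}((1-t)\blam+t\blam')}{I_{ij}(\blam)}\ge\sum_{i\neq j}\omega_{ij}\log\big(1+t(x_{ij}-1)\big).
\]
Dividing by $t$ and letting $t\downarrow0$ yields $\sum_{i\neq j}\omega_{ij}(x_{ij}-1)\le0$. \qed

\section{Proof of Proposition~\ref{prop:depth}}\label{app:depth}
By Proposition~\ref{prop:fair}, $0<D_{ij}<\infty$ for $i\ne j$. Draw three indices independently from $p$, and regard them as the vertices of a triangle. Let $Q$ be the number of its sides that have maximal length and distinct endpoints. By symmetry, $\E Q=3\sum_kp_kh_k$.

We have $Q\ge1$ if the three indices are distinct, $Q=2$ if exactly two coincide, and $Q=0$ if all coincide. Therefore,
\[
\E Q\ge1+3\sum_kp_k^2(1-p_k)-\sum_kp_k^3=1+\sum_kp_k^2(3-4p_k)\ge1.
\]
This proves the first claim.

For the second claim, let $F=\{i\ne a^*:\Delta_i\ge tD_{a^*i}\}$. The pairs with an endpoint in $F$ contribute at most $2\sum_{i\in F}p_i$ to $h_{a^*}$. Every $i\notin F$, including $i=a^*$, satisfies $\Delta_i\le tD_{a^*i}$. Thus any other pair $(i,j)$ counted in $h_{a^*}$ satisfies
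\begin{align*}
D_{ij}(\blam^*)&\le D_{a^*i}(\blam^*)+D_{a^*j}(\blam^*)\le\sqrt{\rho^*}\,(\Delta_i+\Delta_j)\\
&\le t\sqrt{\rho^*}\,(D_{a^*i}+D_{a^*j})\le2t\sqrt{\rho^*}\,D_{ij}.
\end{align*}
For such a pair, $1\le4t^2\rho^*I_{ij}(\blam^*)/I_{ij}(\blam(\omega))$. By Proposition~\ref{prop:fair} with $\blam'=\blam^*$, these pairs have total weight at most $4t^2\rho^*$. \qed

\section{Proof of Theorem~\ref{thm:acc}}\label{app:acc}
We first analyze the two subroutines. Each call uses new samples, so the lemmas hold conditionally on everything that happened before the call.

\begin{lemma}\label{lem:find}
If $B\ge2^{14}\rho^*$, then $\textsc{Find}(B,M)$ returns $a^*$ with probability at least $1-Ke^{-M/48}$.
\end{lemma}
\begin{proof}
Consider one iteration. Since $\Psi\ge2W_k\sum_{j\ne k}W_j$, we have $0<p_k\le1/2$, and Proposition~\ref{prop:depth} applies. Also $c_k\in[0,3/2]$. On this interval, convexity gives $e^{-c}\le1-c/2$ and $e^c\le1+2.4c$.

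We first show that $\Psi$ always decreases. Exchanging the order of summation gives $\sum_kp_ku_k=\sum_kp_kv_k$. Hence $\sum_kp_kc_k\ge\frac12\sum_kp_kh_k\ge1/6$, and the next value of $\Psi$ is
\[
\sum_{i\ne j}W_iW_je^{-c_i-c_j}\le\Psi\sum_ip_ie^{-c_i}\le\Big(1-\frac1{12}\Big)\Psi .
\]
The final weights therefore satisfy $\sum_{i\ne j}W_iW_j\le K^2e^{-M/12}$.

Next we bound the penalty of $a^*$. Let $F=\{i\ne a^*:\zeta_{a^*i}\ge8\}$, which is determined before the batch. By \eqref{eq:deep} with $t=8/\sqrt B$, we have $h_{a^*}/2\le2^{-7}+\sum_{i\in F}p_i$. It follows that
\[
c_{a^*}\le2^{-7}+\sum_{i\in F}p_i\ind[Z_{a^*i}<4]+\sum_{i\ne a^*}p_i\ind[Z_{ia^*}\ge4].
\]
By \eqref{eq:subg} and $\zeta_{ia^*}<0$, each of these events has conditional probability at most $e^{-8}$. Thus
\[
\E[e^{c_{a^*}}\mid\text{earlier batches}]\le1+2.4\,(2^{-7}+2e^{-8})\le1+1/48,
\]
and the final weight satisfies $\E[1/W_{a^*}]\le e^{M/48}$.

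If some $k\ne a^*$ is returned, then $W_{a^*}^2\le W_{a^*}W_k\le K^2e^{-M/12}$, that is, $1/W_{a^*}\ge e^{M/24}/K$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:score}
Let $\theta=\sqrt{B/\rho^*}$ and $\eta>0$. For every $m\ge1$ and $x\ge0$, $\textsc{Score}(k,B,\eta)$ satisfies the following.
\begin{enumerate}
\item[(i)] If $k\ne a^*$, then $\Pr[S(m)\ge x]\le e^{-x^2/(2m)}$.
\item[(ii)] If $k=a^*$, then $\Pr[S(m)\ge m\theta+x]\le Ke^{-x^2/(2m)}$.
\item[(iii)] If $k=a^*$ and $0<\theta'\le\min(\theta,2/\eta)$, then $\Pr[S(m)\le m(\theta'-\eta/2)-x]\le Ke^{-\eta x}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\blam^n$ be the allocation in batch $n$, and let $\zeta_i^n$ be the corresponding value of $\zeta_{ki}$. Iterating \eqref{eq:subg} and applying the Chernoff bound gives, for each $i\ne k$,
\begin{equation}\label{eq:azuma}
\Pr\Big[S_i(m)-\sum_{n\le m}\zeta^n_i\ge x\Big]\le e^{-x^2/(2m)}.
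\end{equation}

(i) Apply \eqref{eq:azuma} to $i=a^*$, for which every $\zeta_i^n$ is negative.

(ii) Let $\bar\blam=\frac1m\sum_{n\le m}\blam^n$. By \eqref{eq:rho}, some $i\ne a^*$ has $\Delta_i^2I_{a^*i}(\bar\blam)\le1/\rho^*$. Since $\sqrt{I_{a^*i}}$ is concave, this $i$ satisfies
\[
\sum_{n\le m}\zeta_i^n=\sqrt B\,\Delta_i\sum_{n\le m}\sqrt{I_{a^*i}(\blam^n)}\le m\sqrt B\,\Delta_i\sqrt{I_{a^*i}(\bar\blam)}\le m\theta .
\]
The index $i$ is random, so we take a union bound over $i$ in \eqref{eq:azuma}.

(iii) Put $a=\eta\theta'\in(0,2]$ and $f(z)=e^{-a/\sqrt z}$, with $f(0)=0$. We claim that
\begin{equation}\label{eq:tangent}
f(z)\le e^{-a}\Big(1+\frac a2(z-1)\Big)\qquad(z\ge0).
\end{equation}
The right side is the tangent of $f$ at $1$, and $f''(z)=\frac a4z^{-3}(a-3\sqrt z)f(z)$. So $f$ is concave on $[a^2/9,\infty)$, which contains $1$, and \eqref{eq:tangent} holds there. It holds at $z=0$ because $a\le2$. It then holds on $[0,a^2/9]$ because $f$ is convex on that interval.

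In batch $n$, put $z_i=(\theta'/\zeta_i^n)^2$. Since $\Delta_i^2I_{a^*i}(\blam^*)\ge1/\rho^*$, we have $z_i\le I_{a^*i}(\blam^*)/I_{a^*i}(\blam^n)$. Proposition~\ref{prop:fair} gives $\sum_iq_iz_i\le1$. By \eqref{eq:tangent},
\[
\sum_iq_ie^{-\eta\zeta_i^n}=\sum_iq_if(z_i)\le e^{-\eta\theta'}.
\]
Let $\Phi_n=\sum_{i\ne k}e^{-\eta S_i(n)}$, so that $\Phi_n=\Phi_{n-1}\sum_iq_ie^{-\eta Z_{ki}}$. The last display and \eqref{eq:subg} give
\[
\E[\Phi_n\mid\text{earlier batches}]\le\Phi_{n-1}e^{-\eta(\theta'-\eta/2)}.
\]
Hence $\E e^{-\eta S(m)}\le\E\Phi_m\le Ke^{-\eta m(\theta'-\eta/2)}$, and Markov's inequality proves (iii).
\end{proof}

We now turn to a phase of Algorithm~\ref{alg:main}. Define
\[
\alpha=Ke^{-\Lambda}/w\le\frac1{64w},\qquad\theta_r=\sqrt{B_r/\rho^*},\qquad r^*=\min\{r\ge1:\theta_r\ge4\}.
\]
The parameters in \eqref{eq:param} satisfy
\begin{equation}\label{eq:facts}
Ke^{-M/48}\le\alpha,\qquad\Lambda+\log w\le\ell,\qquad L/w\le\ell,\qquad L_r\le L+3\ell_r .
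\end{equation}
The first inequality follows from the choice of $M$. The second follows from $\log w\le w-1$ and $\Lambda>4$, and the third from $w\ell=\Lambda+L$. For the fourth, $N_r\le26\ell_r$ gives $\log(2r^2N_r)\le4+2\log r+\ell_r\le3\ell_r$.

Call phase $r$ \emph{regular} if its candidate is $a^*$ and $\theta_r\ge1$. For $\theta_r\ge1$, put
\[
\vartheta_r=\min(\theta_r,8),\qquad g_r=\sqrt w\Big(\vartheta_r-\frac1{8w}\Big),\qquad m_r=\frac{2L_r}{g_r^2}.
\]
Let $\sigma_r$ be the first $m$ at which the certification run of phase $r$ has $S(m)\ge\sqrt{2mL_r}$, if that run is continued without the limit $N_r$.

\begin{lemma}\label{lem:phase}
The following statements hold conditionally on the history before the step concerned.
\begin{enumerate}
\item[(i)] A phase that is not regular passes the screening with probability at most $\alpha$.
\item[(ii)] In a regular phase, $\Pr[\sigma_r>N_r]\le\alpha$ and $\E(\sigma_r-m_r)_+\le10\log K+12$.
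\item[(iii)] A phase $r\ge r^*$ returns $\bpi^*$ with probability at least $1-3\alpha$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $k\ne a^*$, Lemma~\ref{lem:score}(i) gives the bound $e^{-2M}$. If $k=a^*$ and $\theta_r<1$, Lemma~\ref{lem:score}(ii) gives $Ke^{-M/2}$. Both are at most $\alpha$.

(ii) Apply Lemma~\ref{lem:score}(iii) with $B=wB_r$, $\eta=1/(4\sqrt w)$, and $\theta'=\sqrt w\,\vartheta_r$. Then $\theta'-\eta/2=g_r\ge\frac78\sqrt w$, so $\eta g_r/2\ge7/64\ge1/10$. For integers $m\ge m_r$,
\[
mg_r-\sqrt{2mL_r}=g_r\big(m-\sqrt{mm_r}\big)\ge g_r(m-m_r)/2 .
\]
Therefore,
\begin{equation}\label{eq:tail}
\Pr[\sigma_r>m]\le Ke^{-(m-m_r)/10}.
\end{equation}
By \eqref{eq:facts}, $m_r\le3L_r/w\le12\ell_r$. Hence $N_r-m_r\ge10\ell$, and $\Pr[\sigma_r>N_r]\le Ke^{-\ell}\le\alpha$. With $m'=\lceil m_r+10\log K\rceil$, summing \eqref{eq:tail} over $m\ge m'$ gives $\E(\sigma_r-m')_+\le(1-e^{-1/10})^{-1}\le11$. This proves the second claim.

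(iii) We have $2^{10}B_r\ge2^{14}\rho^*$, so the search fails with probability at most $\alpha$ by Lemma~\ref{lem:find}. Given $k=a^*$, Lemma~\ref{lem:score}(iii) with $\eta=1/2$ and $\theta'=4$ shows that the screening fails with probability at most $Ke^{-7M/8}\le\alpha$. By (ii), the certification then fails with probability at most $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
By Lemma~\ref{lem:phase}(iii),
\begin{equation}\label{eq:reach}
\Pr[\text{phase }r^*+n\text{ is reached}]\le(3\alpha)^n\qquad(n\ge0).
\end{equation}
Every phase is finite, so the algorithm stops almost surely. By Lemma~\ref{lem:score}(i) and a union bound over $m\le N_r$, phase $r$ returns a wrong action with probability at most $N_re^{-L_r}=\delta/(2r^2)$. The sum over $r$ is less than $5\delta/6$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We keep the notation of Appendix~\ref{app:acc}, and $\lesssim$ hides universal constants. Put $H=\rho^*+d$, $\bar B=B_{r^*}$, and $\bar\ell=\ell_{r^*}$. Either $r^*=1$ or $B_{r^*-1}<16\rho^*$. Hence
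\begin{equation}\label{eq:Bbar}
\bar B\le\max(64\rho^*,4d/w)\le64H,\qquad\sum_{r\le r^*}B_r\le2\bar B .
\end{equation}
Since $4^{r^*}=w\bar B/d\le64w(1+\rho^*/d)$, we also have
\begin{equation}\label{eq:rstar}
r^*\le3+\log w+\log(1+\rho^*/d).
\end{equation}
In particular, $r^*\le(4+\log w)\log(e+\rho^*/d)$. Since $4+\log w\le\ell$, this gives
\begin{equation}\label{eq:lbar}
\bar\ell\le2\ell+\log\log(e+\rho^*/d).
\end{equation}
As $d\le wB_r$, the certification of phase $r$ never uses more than
\begin{equation}\label{eq:cert}
(wB_r+d)N_r\le52\,wB_r\ell_r
\end{equation}
pulls. We divide all pulls into four groups.

\emph{Group 1: search and screening.} In phase $r$, these steps use at most $M(1025B_r+2d)$ pulls. The sum over $r\le r^*$ is $\lesssim M(\bar B+dr^*)$. By \eqref{eq:reach} and $4\cdot3\alpha\le3/16$, the expected sum over $r>r^*$ obeys the same bound. By \eqref{eq:rstar}, $dr^*\le d(3+\log w)+\rho^*$. Also $M\lesssim\Lambda(1+\log w)$. Thus
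\begin{equation}\label{eq:group1}
M(\bar B+dr^*)\lesssim H\Lambda(1+\log w)^2\lesssim H\Lambda w=H\ell .
\end{equation}

\emph{Group 2: certification in phases $r>r^*$.} We have $\ell_{r^*+n}\le\bar\ell+n$, and $w(12\alpha)^n\le(3/16)^n$ for $n\ge1$. By \eqref{eq:reach} and \eqref{eq:cert}, the expected number of pulls is at most
\[
\sum_{n\ge1}(3\alpha)^n\cdot52\,w4^n\bar B(\bar\ell+n)\le52\bar B\sum_{n\ge1}(3/16)^n(\bar\ell+n)\lesssim H\bar\ell .
\]

\emph{Group 3: certification in a phase $r\le r^*$ that is not regular, or that is regular and has $\sigma_r>N_r$.} By Lemma~\ref{lem:phase}(i) and (ii), phase $r$ contains such a run with probability at most $2\alpha$. Since $\alpha w\le1/64$, the expected number of pulls is at most $\sum_{r\le r^*}104\,\alpha wB_r\bar\ell\lesssim H\bar\ell$.

\emph{Group 4: certification in a regular phase $r\le r^*$ with $\sigma_r\le N_r$.} Such a run ends the algorithm, so there is at most one. Its number of pulls is at most
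\begin{equation}\label{eq:three}
(wB_r+d)\sigma_r\le wB_rm_r+wB_r(\sigma_r-m_r)_++26d\bar\ell .
\end{equation}
By Lemma~\ref{lem:phase}(ii), the expected contribution of the middle term, summed over $r\le r^*$, is $\lesssim w\bar B\Lambda\lesssim H\ell$. For the first term, \eqref{eq:Bbar} gives
\[
B_r/\vartheta_r^2=\max(\rho^*,B_r/64)\le\rho^*+d/w .
\]
Using $\vartheta_r\ge1$, the inequality $(1-x)^{-2}\le1+8x$ on $[0,1/8]$, and \eqref{eq:facts}, we obtain
\[
wB_rm_r=\frac{2B_rL_r}{(\vartheta_r-\frac1{8w})^2}\le2\Big(\rho^*+\frac dw\Big)(L+3\bar\ell)\Big(1+\frac1w\Big)\le2\rho^*L+16H\bar\ell .
\]
This bound does not depend on $r$, and the first and third terms of \eqref{eq:three} are paid at most once.

Adding the four groups and using \eqref{eq:lbar}, we get
\[
\E[\tau]\le2\rho^*L+O\Big(H\big(\ell+\log\log(e+\rho^*/d)\big)\Big).
\]
If $\Lambda=\log(64K)$, then $\Lambda\le7\log K$ and $\ell\le\Lambda+\sqrt{L\Lambda}$. This proves (a).

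For (b), let $\Lambda=\log(64K/\delta)$. Then $w\le\sqrt2$ and $3\alpha\le3\delta/64$. By \eqref{eq:reach} and the proof of Theorem~\ref{thm:acc}, the algorithm returns $\bpi^*$ by the end of phase $r^*$ with probability at least $1-5\delta/6-3\delta/64\ge1-\delta$. By \eqref{eq:Bbar}, \eqref{eq:cert}, and \eqref{eq:group1}, the first $r^*$ phases always use $\lesssim H\bar\ell$ pulls. Now apply \eqref{eq:lbar} and $\ell\lesssim\log(K/\delta)$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The instance has two kinds of suboptimal actions. Sparse ones force an efficient algorithm to pull all arms almost equally often. Dense ones are so numerous that one of them is aligned with the resulting noise.

\emph{Step 1: the instance.} Let $\epsilon=\sqrt{d/\rho}\le1$ and $b=\sqrt{d-1}$, and let $\ind_d$ be the all-ones vector. Let $\Sigma$ be the set of $\boldsymbol\sigma\in\{\pm1\}^d$ with $\sigma_{2i}=-\sigma_{2i-1}$ for all $i\le d/2$. Define
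\[
\mathcal Y=\{\be_1,\dots,\be_d\}\cup\{(\ind_d+b\boldsymbol\sigma)/d:\boldsymbol\sigma\in\Sigma\},\qquad
\mathcal A=\{\boldsymbol0\}\cup(-\mathcal Y),\qquad\bmu=\epsilon\ind_d .
\]
Every $\by\in\mathcal Y$ has $\ind_d^\top\by=1$ and $\|\by\|_2=1$. Thus $\boldsymbol0$ is the best action, and all gaps equal $\epsilon$. The uniform allocation shows that $\rho^*\le d/\epsilon^2$, and the actions $-\be_s$ give the reverse inequality. So $\rho^*=\rho$. Also $K=2^{d/2}+d+1\le2^d$.

We may assume $\E\tau<\infty$. Define $\beta$ by $\E\tau=2\rho^*(L+\beta)$. Since $\log K\le d$, it suffices to prove $\beta\ge\sqrt{dL}/32$. As $L\ge2^{12}d$, this is immediate if $\beta>L/100$. We therefore assume $\beta\le L/100$.

\emph{Step 2: change of measure.} Write the $n$th reward of arm $s$ as $\epsilon+\xi_{s,n}$, where the $\xi_{s,n}$ are independent standard Gaussians defined for all $n\ge1$. Let $T_s$ be the total number of pulls of arm $s$, and set
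\[
Q_s=\epsilon^2T_s,\qquad U_s=\epsilon\sum_{n\le T_s}\xi_{s,n},\qquad G(\by)=\sum_s\big(y_sU_s+y_s^2Q_s/2\big).
\]
Then $G(\by)$ is the log-likelihood ratio, at time $\tau$, of $\bmu$ against $\bnu=\epsilon(\ind_d-\by)$.

Let $\mathcal E$ be the event that the algorithm stops and outputs $\boldsymbol0$. Under $\bnu$, the action $-\by$ ties with $\boldsymbol0$. Hence $\bnu$ is a limit of mean vectors whose best action is unique and differs from $\boldsymbol0$. For each $n$, the probability of $\mathcal E\cap\{\tau\le n\}$ is continuous in the mean vector, by Pinsker's inequality. So it is at most $\delta$ under $\bnu$, and letting $n\to\infty$ gives $\Pr_{\bnu}[\mathcal E]\le\delta$.

All expectations below are under $\bmu$. The change-of-measure identity gives $\E[e^{-G(\by)}\ind_{\mathcal E}]\le\delta$ and $\E e^{-G(\by)}\le1$. Therefore, $\E\exp(L\ind_{\mathcal E}-G(\by))\le2$. Also $L\Pr[\mathcal E^c]\le\delta L\le1$. Summing over $\by$ and applying Jensen's inequality gives the first bound below, and the inequality $x_+\le e^{x-1}$ gives the second:
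\begin{equation}\label{eq:com}
\E\min_{\by\in\mathcal Y}G(\by)\ge L-1-\log(2K)\ge L-2d,\qquad\E(L-G(\by))_+\le2 .
\end{equation}

The count $T_s$ is a stopping time for $(\xi_{s,n})_n$ if we include the other arms' rewards and the algorithm's randomness in the initial $\sigma$-field. Wald's identities give $\E U_s=0$ and $\E U_s^2=\E Q_s$. Put
\[
G_s=G(\be_s)=U_s+Q_s/2,\qquad\bar G=\frac1d\sum_sG_s,\qquad X=\bar G-\min_{\by\in\mathcal Y}G(\by).
\]
Then $\E\bar G=\epsilon^2\E\tau/(2d)=L+\beta$. By \eqref{eq:com},
\begin{equation}\label{eq:Xupper}
\E X\le\beta+2d .
\end{equation}

\emph{Step 3: $X$ dominates the noise.} Since $\bar G-G_s\le X$ for all $s$,
\[
\sum_s|G_s-\bar G|=2\sum_s(\bar G-G_s)_+\le2dX .
\]
For $\by=(\ind_d+b\boldsymbol\sigma)/d$, we have $y_s^2=(d+2b\sigma_s)/d^2$. Hence
\[
G(\by)=\bar G+\frac bd\sum_s\sigma_sP_s,\qquad\text{where }P_s=U_s+\frac{Q_s}d=\Big(1-\frac2d\Big)U_s+\frac2dG_s .
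\]
Minimizing over $\Sigma$ gives $\sum_{i\le d/2}|P_{2i-1}-P_{2i}|\le dX/b$. Since $d\ge4$, it follows that
\begin{equation}\label{eq:noise}
\sum_{i\le d/2}|U_{2i-1}-U_{2i}|\le2\Big(\frac db+4\Big)X\le8\sqrt d\,X .
\end{equation}

\emph{Step 4: the noise is large.} Let $n_0=\lceil2L/\epsilon^2\rceil$ and $t=\epsilon^2n_0\in[2L,2L+1]$. By \eqref{eq:com} and $|x|=x+2(-x)_+$, we have $\frac1d\sum_s\E|G_s-L|\le\beta+4$. By the Cauchy--Schwarz inequality, $\frac1d\sum_s\E|U_s|\le\sqrt{2(L+\beta)}\le2\sqrt L$. Since $Q_s=2(G_s-U_s)$, $\beta\le L/100$, and $L\ge2^{14}$,
\[
\frac1d\sum_s\E|Q_s-t|\le2(\beta+4)+4\sqrt L+1\le\frac L{16}.
\]
Let $U_s'=\epsilon\sum_{n\le n_0}\xi_{s,n}$. Then $U_s-U_s'=\epsilon\sum_n(\ind[n\le T_s]-\ind[n\le n_0])\xi_{s,n}$ is a sum of martingale differences, so $\E(U_s-U_s')^2=\E|Q_s-t|$. Hence $\sum_s\E|U_s-U_s'|\le d\sqrt L/4$.

The $U_s'$ are independent $\mathcal N(0,t)$ variables, so $\E|U'_{2i-1}-U'_{2i}|=2\sqrt{t/\pi}\ge\frac32\sqrt L$. Therefore,
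\[
\E\sum_{i\le d/2}|U_{2i-1}-U_{2i}|\ge\frac34d\sqrt L-\frac14d\sqrt L=\frac12d\sqrt L .
\]
By \eqref{eq:noise}, $\E X\ge\sqrt{dL}/16$. By \eqref{eq:Xupper} and $L\ge2^{12}d$, we conclude that $\beta\ge\sqrt{dL}/16-2d\ge\sqrt{dL}/32$. \qed

\medskip\noindent\textbf{The term $\rho^*\log K$.} The following variant of the construction of \citet{LChen2017} shows that this term is needed even when $\rho^*/d$ is bounded. By the Gilbert--Varshamov bound, there is a set $\mathcal A\subset\{\pm1\}^d$ with $K\ge e^{d/8}$ and pairwise Hamming distances at least $d/4$. Consider the $K$ unit-variance Gaussian instances $\bmu=\bpi^k/\sqrt d$.

An action at Hamming distance $h$ from the best one has gap $2h/\sqrt d$. Its squared distance $D^2$ from the best action is $4hd$ for the uniform allocation, and at least $4h^2$ for every allocation. Hence $d\le\rho^*\le4d$ on each instance.

Suppose that $\delta\le1/4$ and that $\E\tau\le T$ on all $K$ instances. Then the algorithm identifies a uniformly random $k$ within $4T$ pulls with probability at least $1/2$. Each pull has Kullback--Leibler divergence $1/(2d)$ from a zero-mean pull. Fano's inequality gives $\frac12\log K\le2T/d+\log2$, that is, $T\ge\frac d4\log(K/4)$.

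\section{Proof of Proposition~\ref{prop:compare}}\label{app:compare}
Fix $i\ne a^*$ and write $\by=\bpi^*-\bpi^i$. By \eqref{eq:rho}, $\lambda_s^*\rho^*\ge R^2y_s^2/\Delta_i^2$ for every $s$. Maximizing over $i$ and summing over $s$ gives the first inequality.

For the second, put $n_s=R^2V_s/\Delta_{(s)}^2$. If $y_s\ne0$, then taking $j=a^*$ shows that $V_s\ge\|\by\|_1/|y_s|$. Also $\Delta_{(s)}\le\Delta_i/|y_s|$. Thus $n_s\ge R^2|y_s|\,\|\by\|_1/\Delta_i^2$, and $R^2\sum_sy_s^2/n_s\le\Delta_i^2$. The allocation $\lambda_s=n_s/\sum_un_u$ therefore shows that $\rho^*\le\sum_sn_s$. \qed

\section{Extension to Transductive Linear Bandits}\label{app:trans}
Suppose that the player measures $\bx^\top\bmu$ for $\bx$ in a finite set $\mathcal X$ that spans $\mathbb R^d$, with independent centered $R$-sub-Gaussian noise. For a distribution $\blam$ on $\mathcal X$, let $V(\blam)=\sum_{\bx}\lambda_{\bx}\bx\bx^\top$ and
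\[
D_{ij}(\blam)=R\sup\{\bu^\top(\bpi^i-\bpi^j):\bu^\top V(\blam)\bu\le1\}.
\]
This equals $R\|\bpi^i-\bpi^j\|_{V(\blam)^+}$ if $\bpi^i-\bpi^j$ lies in the range of $V(\blam)$, and it is infinite otherwise. Define $\rho^*$ by \eqref{eq:rho}, with the minimum over distributions on $\mathcal X$. Let $d'=\min\{|\mathcal X|,\,d(d+1)/2+1\}$.

Appendices~\ref{app:fair}--\ref{app:main} use only the following four properties of the model.
\begin{enumerate}
\item The $D_{ij}$ satisfy the triangle inequality. This is immediate from the definition.
\item The functions $I_{ij}=D_{ij}^{-2}$ are concave and upper semicontinuous, and they are positive at the uniform allocation. This follows from \eqref{eq:info} with $\bu^\top V(\blam)\bu$ in place of $\sum_s\lambda_su_s^2$.
\item A batch takes at most $B+d'$ measurements. By Carath\'eodory's theorem, we may replace $\blam$ by a distribution with the same matrix $V(\blam)$ and at most $d'$ support points. We then measure each $\bx$ exactly $\lceil B\lambda_{\bx}\rceil$ times.
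\item Inequality \eqref{eq:subg} holds when $\hat\bmu$ is a least-squares estimate from the batch. Indeed, the design matrix of the batch dominates $BV(\blam)$ and has the same range.
\end{enumerate}
Hence Theorems~\ref{thm:acc} and~\ref{thm:main} hold in this model, with $d'$ in place of $d$ in \eqref{eq:param} and in the bounds.

\end{document}
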